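\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Random Signed Step Sizes for Nonsmooth Convex-Concave Saddle-Point Problems with an Interior Optimum for One Player}
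\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected subgradient descent-ascent is known to converge after averaging, while its iterates may circle the solution forever. Negative step sizes are known to remove this cycling for smooth unconstrained problems. We show that step sizes alone can also remove it for nonsmooth problems. We construct a single random sequence of signed step sizes that uses no information about the problem or the iterates. We assume that the subgradients grow at most linearly and that some saddle-point has its first component in the relative interior of the corresponding feasible set. The interiority condition is automatic when that variable is unconstrained, and the other feasible set is an arbitrary closed convex set. We prove that, in separable Hilbert spaces, the whole sequence of iterates almost surely converges weakly to a saddle-point, and that the function values at the iterates converge to the saddle value. No averaging, regularization, differentiability, strict convexity or compactness is used.

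The step sizes are not square summable, and no sequence with this convergence property can be. They follow a double-or-nothing rule under which the non-summable part of the usual subgradient error cancels in expectation. The result is qualitative, and we do not claim a rate.
\end{abstract}

\section{Introduction}

Let $\Hi_1$ and $\Hi_2$ be real separable Hilbert spaces, and give their product the norm $\norm{(x,y)}^2=\norm{x}^2+\norm{y}^2$. Let $X\subseteq\Hi_1$ and $Y\subseteq\Hi_2$ be nonempty, closed and convex. Let $f:X\times Y\to\R$ be convex in its first variable and concave in its second. We study the problem
\begin{equation}\label{eq:problem}
\underset{x\in X}{\operatorname{minimize}}\ \ \underset{y\in Y}{\operatorname{maximize}}\ \ f(x,y).
\end{equation}
Its solutions are the \emph{saddle-points}, that is, the pairs $(x^*,y^*)\in X\times Y$ with
\[
(\forall x\in X)(\forall y\in Y)\quad f(x^*,y)\le f(x^*,y^*)\le f(x,y^*).
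\]
All saddle-points have the same value, which we denote by $f^*$. For $z=(x,y)\in X\times Y$, let $T(z)$ be the set of pairs of subgradients $(g,h)$, defined by
\[
(\forall u\in X)\ \ \innp{g,u-x}\le f(u,y)-f(x,y),\qquad
(\forall v\in Y)\ \ \innp{h,v-y}\le f(x,y)-f(x,v).
\]
Starting from $z^0=(x^0,y^0)\in X\times Y$, \emph{subgradient descent-ascent} generates $z^k=(x^k,y^k)$ by
\begin{equation}\label{eq:algorithm}
(\forall k\in\N)\quad x^{k+1}=\Pro_X(x^k-a_kg_k),\quad y^{k+1}=\Pro_Y(y^k-b_kh_k),\quad (g_k,h_k)\in T(z^k),
\end{equation}
where $\Pro_X$ and $\Pro_Y$ are the metric projections.

A \emph{schedule} is a possibly random sequence $((a_k,b_k))_{k\in\N}$ in $\R^2$ whose law does not depend on the problem. The pair $(g_k,h_k)$ may be selected by any deterministic rule that depends on the problem and on the history before iteration $k$. Thus the selection may be adversarial, but it is made before $(a_k,b_k)$ is revealed. We make two assumptions.
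\begin{itemize}[leftmargin=3em]
\item[(A1)] There is $C>0$ such that, for every $z\in X\times Y$, the set $T(z)$ contains an element of norm at most $C(1+\norm{z})$. The method uses only such elements.
\item[(A2)] There is a saddle-point $(x^*,y^*)$ such that $x^*$ lies in the interior of $X$ relative to its closed affine hull.
\end{itemize}
If $X=\Hi_1$, then (A2) says only that a saddle-point exists. The roles of the two players can of course be exchanged.

Our main result, Theorem~\ref{thm:main}, gives one explicit schedule such that, for every problem satisfying (A1) and (A2), almost surely
\begin{equation}\label{eq:goal}
(x^k,y^k)\text{ converges weakly to a saddle-point}\qquad\text{and}\qquad f(x^k,y^k)\to f^*.
\end{equation}

\subsection{Related work}

The iteration \eqref{eq:algorithm} goes back to Arrow, Hurwicz and Uzawa \cite{AHU}. Without strict convexity, its classical theory concerns averages; see Bruck \cite{Bruck77} and Nedi\'c and Ozdaglar \cite{NO}. Ouyang \cite{Ouyang} takes $a_k=b_k=t_k\ge0$ with $\sum t_k=\infty$ and $\sum t_k^2<\infty$. For bounded subgradients and possibly unbounded sets in Hilbert spaces, that paper proves that the averaged values, and the values at the averaged iterates, tend to $f^*$. It also reports experiments in which $f(x^k,y^k)\to f^*$, and it closes by asking for a proof of the convergence of the iterates and of their values.

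With those step sizes both conclusions can fail. For $f(x,y)=xy$ on $\R^2$, the number $x^k+iy^k$ is multiplied by $1+it_k$ at each step. Hence a nonzero starting point spirals out to a circle and goes around it forever. Alternating the two updates with a constant step size also fails to make the iterates converge, even in matrix games \cite{Nan}.

The usual remedy is to change the iteration. For smooth problems one can use extragradient or optimistic steps \cite{Korpelevich,Popov}, negative momentum \cite{SWA}, anchoring \cite{CZ}, or a quadratic perturbation \cite{ZLS}. For nonsmooth problems one can add a vanishing regularization \cite{Bruck74}.

Shugart and Altschuler \cite{SA} discovered that the iteration itself can be kept. Their \emph{slingshot} schedules are unequal for the two players and sometimes negative. For unconstrained convex-concave functions with Lipschitz gradient, a randomized schedule of this kind drives the gradient at the best iterate to zero. Unconventional schedules have also been used to accelerate methods that already converge on smooth problems \cite{AP,WZCL}. We know of no earlier schedule that gives \eqref{eq:goal} for nonsmooth convex-concave functions, even without constraints and in finite dimension.

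\subsection{Comparison with related work}

The question comes from \cite{Ouyang}, and the closest result is that of \cite{SA}.
\begin{itemize}
\item We keep the iteration and the Hilbert space setting of \cite{Ouyang} and change only the step sizes. We obtain the two conclusions asked for there. We allow linear growth of the subgradients, but we require this bound on all of $X\times Y$, and we add the interiority condition in (A2).

\item From \cite{SA} we take two ideas. Simultaneous steps of opposite signs damp the rotation, and random signs let every step size have a nonnegative conditional mean. The analysis in \cite{SA} rests on the Lipschitz continuity of the gradient, and the schedule itself does not give \eqref{eq:goal} for nonsmooth functions (Example~\ref{ex:slingshot}).

\item The difficulty in the nonsmooth case is the following. Damping requires $\sum_k|a_kb_k|=\infty$ (Proposition~\ref{prop:necessary}). The standard subgradient estimate, however, loses a multiple of $a_k^2+b_k^2\ge2|a_kb_k|$ at each step, and this loss does not vanish near a nonsmooth saddle-point. Our new ingredient is a random block of steps spread over $m$ scales. Its damping is of order $t^2\sqrt m$, while its expected loss is of order $t^2$.
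\end{itemize}
Combining squared distances with function values is familiar from last-iterate analyses of subgradient minimization, such as \cite{ZG}. Our final comparison with a continuous trajectory follows the differential inclusion method of stochastic approximation \cite{BHS}.

\subsection{Outline}

Section~\ref{sec:prelim} collects notation, known facts and examples. Section~\ref{sec:method} defines the schedule and proves convergence. Section~\ref{sec:counter} shows why simpler schedules fail and why our schedule needs a condition such as (A2). Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

After a translation, the closed affine hull of $X$ is a subspace. Replacing $g_k$ by its projection onto this subspace gives another subgradient and leaves the iterates unchanged. We may therefore assume in the proofs that $x^*\in\operatorname{int}X$ in (A2).

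By (A1), $f(x,y)-f(x',y)\le C(1+\norm{(x,y)})\norm{x-x'}$, and a similar bound holds in the second variable. Hence $f$ is Lipschitz on bounded subsets of $X\times Y$. For $z=(x,y)$ and $w=(u,v)$ in $X\times Y$, put
\[
Q(z,w)=f(x,v)-f(u,y),\qquad
\Delta(z)=\sup\{f(x,\bar v)-f(x,y):\bar v\in Y,\ \norm{\bar v-y}\le1\}.
\]
Then $Q(z,w)=-Q(w,z)$, and $Q(\cdot,w)$ is convex and continuous. A point $z$ is a saddle-point if and only if $Q(z,w)\le0$ for all $w$. In particular, the set of saddle-points is convex.

The operator $T$, taken to be empty outside $X\times Y$, is maximally monotone \cite{Rockafellar}. The next fact therefore follows from \cite[Theorem~3.1]{Brezis}.

\begin{fact}\label{fact:flow}
For each $w_0\in X\times Y$ there is a unique Lipschitz curve $w=(u,v):[0,\infty)\to X\times Y$ with $w(0)=w_0$ and $-\dot w\in T(w)$ almost everywhere. It satisfies $\norm{\dot w}\le C(1+\norm{w_0})$. The distance between any two such curves is nonincreasing in time.
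\end{fact}

We call these curves \emph{trajectories}. Saddle-points are constant trajectories. By the definition of $T$, for every $z=(x,y)\in X\times Y$ and almost every $\tau$,
\begin{equation}\label{eq:evi}
\tfrac{d}{d\tau}\tfrac12\norm{u-x}^2\le f(x,v)-f(u,v),\qquad
\tfrac{d}{d\tau}\tfrac12\norm{v-y}^2\le f(u,v)-f(u,y).
\end{equation}
Adding the two inequalities gives
\begin{equation}\label{eq:evisum}
\tfrac{d}{d\tau}\tfrac12\norm{w-z}^2\le Q(z,w).
\end{equation}

\begin{fact}[Robbins and Siegmund \cite{RS}]\label{fact:RS}
Let $V_n,\kappa_n,\zeta_n$ be nonnegative random variables adapted to a filtration $(\Fi_n)$. Suppose that $\E[V_{n+1}\mid\Fi_n]\le(1+\kappa_n)V_n-\zeta_n$ and that $\sum\kappa_n<\infty$ almost surely. Then, almost surely, $V_n$ has a finite limit and $\sum\zeta_n<\infty$.
\end{fact}

\begin{fact}[Opial's lemma, {\cite[Lemma~2.47]{BC}}]\label{fact:opial}
Let $S$ be a nonempty subset of a Hilbert space. Suppose that $\norm{z_n-z}$ converges for each $z\in S$ and that all weak sequential cluster points of $(z_n)$ lie in $S$. Then $(z_n)$ converges weakly to a point of $S$.
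\end{fact}

\begin{example}
Assumptions (A1) and (A2) hold, with the natural subgradients, in each of the following cases.
\begin{enumerate}
\item $f(x,y)=f_0(x)+\sum_{i=1}^qy_if_i(x)$ on $\Hi_1\times\R^q_+$, where $f_0,\dots,f_q$ are convex and Lipschitz and a saddle-point exists. This includes the Lagrangian of every solvable linear program in inequality form.
\item $X=\Hi_1$, a saddle-point exists, and $f$ is the sum of two convex-concave functions on $\Hi_1\times\Hi_2$, one Lipschitz and the other with Lipschitz gradient. This includes the smooth class of \cite{SA} and the Lagrangian of $\ell_1$-regularized least squares used in \cite{Ouyang}.
\item $f$ is a matrix game in which the minimizing player has a completely mixed optimal strategy, as in the game tested in \cite{Ouyang}.
\end{enumerate}
\end{example}

\section{Subgradient methods with random signed step sizes}\label{sec:method}

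\subsection{Algorithm}\label{sec:algorithm}

Let $t>0$ and let $m\ge1$ be an integer. Put
\[
r_j=2^jt\quad(0\le j\le m),\qquad \beta_j=r_jm^{-3/2}\quad(0\le j<m).
\]
A \emph{block} with parameters $(t,m)$ is the following finite list of pairs $(a,b)$. All random draws are independent.

\begin{quote}
Perform one iteration with $(a,b)=(0,t)$, and enter level $0$.

\emph{At a level $j<m$}, draw $N$ uniformly from $\{0,\dots,m-1\}$ and perform $N$ iterations with $(a,b)=(0,\beta_j)$. Then toss a biased coin.
\begin{itemize}
\item With probability $\frac14$, perform one iteration with $(a,b)=(-r_j,0)$ and enter level $j+1$.
\item With probability $\frac34$, perform one iteration with $(a,b)=\bigl(r_j,\,-\tfrac43(m-1-N)\beta_j\bigr)$ and end the block.
\end{itemize}

\emph{At level $m$}, perform one iteration with $(a,b)=(r_m,0)$ and end the block.
\end{quote}

Our schedule is the concatenation of independent blocks with parameters
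\begin{equation}\label{eq:parameters}
t_n=n^{-1/2}(\log_2n)^{-3/4},\qquad m_n=\lceil\tfrac14\log_2n\rceil,\qquad n=2,3,\dots
\end{equation}
Write $\gamma_n=t_n^2\sqrt{m_n}$ and $\bar r_n=2^{m_n}t_n$. Then
\begin{equation}\label{eq:sizes}
\sum_nt_n^2<\infty,\quad
\frac1{2n\log_2n}\le\gamma_n\le\frac2{n\log_2n},\quad
\bar r_n\le2n^{-1/4},\quad
\sum_{l\le n}m_lt_l^2=O(\sqrt{\log n}).
\end{equation}
In particular, $\sum_n\gamma_n=\infty$.

It helps to regard $r_j$ as a step that the minimizing player still owes. The player either pays this debt, or steps backward and doubles it. The odds make the \emph{square} of the debt a martingale, and this cancels the quadratic error. Meanwhile the maximizing player climbs in small steps, and its one negative step makes each of these moves have conditional mean zero. Level $j$ is reached with probability $4^{-j}$ and produces damping of order $r_j^2/\sqrt m$. All $m$ levels therefore contribute equally.

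\subsection{Convergence results}

Throughout this subsection, (A1) and (A2) hold unless stated otherwise. We first study a single block with $r_m\le2$, conditionally on everything that precedes it. Let it start at $z=(x,y)$ and end at $z^+=(x^+,y^+)$. Let $J$ be the last level entered. Level $j$ is entered with probability $4^{-j}$, so
\begin{equation}\label{eq:moments}
\E r_J\le2t,\qquad \E r_J^2\le2mt^2,\qquad \E r_J^4\le t^2\textstyle\sum_{j\le m}r_j^2\le6t^2.
\end{equation}

For $j\le J$, let $(x_j,y_j)$ be the iterate on entering level $j$. Let $(x_j,y_j')$ be the iterate just before the last iteration of that level. Let $\bar g_j$ and $\alpha_j\in\{-r_j,r_j\}$ be the subgradient and the step size of the minimizing player in that iteration. Set
\[
r_j^+=r_j-\alpha_j,\qquad x_{j+1}=\Pro_X(x_j-\alpha_j\bar g_j),\qquad p_j=x_j-\alpha_j\bar g_j-x_{j+1}.
\]
If $j<J$, then $r_j^+=r_{j+1}$ and $y_{j+1}=y_j'$. Also $x_0=x$, $r_J^+=0$ and $x_{J+1}=x^+$, and $y_m'=y_m$ when $J=m$.

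We write $\sum'$ for a sum over all iterations of the block except the first. The numbers $|b_k|$ at level $j$ add up to at most $\frac43r_j/\sqrt m$. Hence
\begin{equation}\label{eq:length}
\textstyle\sum'|b_k|\le\frac83r_J/\sqrt m,\qquad t+\sum'(|a_k|+|b_k|)\le6r_J\le12.
\end{equation}
By (A1), all iterates of the block therefore satisfy $1+\norm{z^k}\le e^{12C}(1+\norm z)$.

Fix a reference point $w=(u,v)\in X\times Y$. It follows that there is $C_1$, depending only on $C$, such that
\begin{equation}\label{eq:G}
G=C_1(1+\norm z+\norm w)
\end{equation}
has two properties. It bounds $\norm{(g_k,h_k)}$ throughout the block. It is also a Lipschitz constant of $f$, in each variable, on a product set containing $w$, all possible iterates of the block, and all $(x,\bar v)\in X\times Y$ with $\norm{\bar v-y}\le1$. Note that $\norm{p_j}\le r_jG$ and that every iterate of the block is within $6Gr_J$ of $z$.

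\begin{lemma}\label{lem:path}
Let $\rho\ge0$ be such that $X$ contains the closed ball of radius $\rho$ about $u$. Let $c:Y\to\R$ be either $f(u,\cdot)$ or a constant upper bound of $f(u,\cdot)$. Put $F(x',y')=f(x',y')-c(y')$ and $D_j=\innp{\bar g_j,x_j-u}-F(x_j,y_j')$. Define
\begin{gather*}
W=\sum_{j\le J}r_j\bigl(F(x_j,y_j')-F(x_j,y_j)\bigr),\qquad
Z=\sum_{j\le J}\alpha_jD_j,\qquad
\Pi=\sum_{j\le J}(r_j^+G-\rho)\norm{p_j},\\
M=\tfrac12\sum_{j\le J}\bigl(r_j^2-(r_j^+)^2\bigr)\norm{\bar g_j}^2,\qquad
M'={\sum}'\bigl(-b_k\innp{h_k,y^k-v}+\tfrac12b_k^2G^2\bigr).
\end{gather*}
Then $D_j\ge0$, and the following hold.
\begin{enumerate}
\item For every outcome of the block,
\[
\tfrac12\norm{z^+-w}^2\le\tfrac12\norm{z-w}^2-t\bigl(f(x,v)-c(y)\bigr)-W-Z+M+M'+\Pi+\tfrac52t^2G^2.
\]
\item $\E Z\ge0$, $\E M\le\frac12t^2G^2$ and $\E M'\le t^2G^2$.
\item If $\mu\ge0$ and $\mu r_jD_j\le1$ for all $j$ and all outcomes, then $\E e^{-\mu Z}\le1$.
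\end{enumerate}
\end{lemma}

\begin{proof}
The subgradient inequality gives $\innp{\bar g_j,x_j-u}\ge f(x_j,y_j')-f(u,y_j')\ge F(x_j,y_j')$. Thus $D_j\ge0$.

(i): The vector $p_j$ is normal to $X$ at $x_{j+1}$, so $\innp{p_j,x_{j+1}-u}\ge\rho\norm{p_j}$. Expanding both sides of $\norm{x_{j+1}-u+p_j}^2=\norm{x_j-u-\alpha_j\bar g_j}^2$ yields
\[
\tfrac12\norm{x_{j+1}-u}^2\le\tfrac12\norm{x_j-u}^2-\alpha_j\bigl(F(x_j,y_j')+D_j\bigr)+\tfrac12\alpha_j^2\norm{\bar g_j}^2-\rho\norm{p_j}.
\]
For either sign of $\alpha_j$, the subgradient inequality also gives
\[
F(x_{j+1},y_j')\ge F(x_j,y_j')-\alpha_j\norm{\bar g_j}^2-G\norm{p_j}.
\]
Subtract $r_j^+\ge0$ times the second inequality from the first. Since $\alpha_j+r_j^+=r_j$ and $\frac12\alpha_j^2+r_j^+\alpha_j=\frac12(r_j^2-(r_j^+)^2)$, we obtain
\begin{align*}
\tfrac12\norm{x_{j+1}-u}^2-r_j^+F(x_{j+1},y_j')\le{}&\tfrac12\norm{x_j-u}^2-r_jF(x_j,y_j')-\alpha_jD_j\\
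&+\tfrac12\bigl(r_j^2-(r_j^+)^2\bigr)\norm{\bar g_j}^2+(r_j^+G-\rho)\norm{p_j}.
\end{align*}
Summing over $j\le J$ gives
\begin{equation}\label{eq:xpart}
\tfrac12\norm{x^+-u}^2\le\tfrac12\norm{x-u}^2-tF(x,y_0)-W-Z+M+\Pi.
\end{equation}
For the other player, use the nonexpansiveness of $\Pro_Y$ in every iteration and the subgradient inequality in the first one. This gives
\begin{equation}\label{eq:ypart}
\tfrac12\norm{y^+-v}^2\le\tfrac12\norm{y-v}^2-t\bigl(f(x,v)-f(x,y)\bigr)+\tfrac12t^2G^2+M'.
\end{equation}
Finally, $\norm{y_0-y}\le tG$ implies $F(x,y_0)\ge F(x,y)-2tG^2$. Adding \eqref{eq:xpart} and \eqref{eq:ypart} proves (i).

(ii): At a level $j<m$, both $\bar g_j$ and $D_j$ are determined before the coin is tossed. Averaged over the coin, $\alpha_j$ has mean $r_j/2$, and $(r_j^+)^2$ has mean $\frac14(2r_j)^2=r_j^2$. At level $m$ we have $\alpha_m=r_m>0$. Hence $\E Z\ge0$. Only level $m$ contributes to $\E M$, so $\E M\le\frac124^{-m}r_m^2G^2=\frac12t^2G^2$.

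Now suppose that exactly $i$ iterations of a level $j<m$ have been performed and that the level has not ended. Given this history, $N$ is uniform on $\{i,\dots,m-1\}$. The conditional mean of the next $b_k$ is
\[
\frac{m-1-i}{m-i}\,\beta_j-\frac1{m-i}\cdot\frac34\cdot\frac43(m-1-i)\beta_j=0.
\]
At level $m$ we have $b_k=0$. Since $h_k$ and $y^k$ are determined by the history,
\[
\E M'=\tfrac12G^2\,\E{\sum}'b_k^2\le\tfrac12G^2\sum_{j<m}4^{-j}\frac{16r_j^2}{9m}\le t^2G^2.
\]

(iii): For $s\in[0,1]$ we have $\frac14e^s+\frac34e^{-s}\le1$, because $(e^s-1)(e^s-3)\le0$. Apply this at each coin toss with $s=\mu r_jD_j$. The factor contributed by level $m$ is at most $1$.
\end{proof}

The next lemma is the central estimate. Its gain has a factor $\sqrt m$ that its error does not have.

\begin{lemma}\label{lem:descent}
Let $w=z^*=(x^*,y^*)$ be a saddle-point such that $X$ contains the closed ball of radius $\rho>0$ about $x^*$. Put $\nu=\E\sum_{j\le J}\norm{p_j}$.
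\begin{enumerate}
\item $\E\frac12\norm{z^+-z^*}^2\le\frac12\norm{z-z^*}^2+6mt^2G^2$.
\item If $r_mG\le\min\{1,\rho/2\}$, then
\[
\E\tfrac12\norm{z^+-z^*}^2\le\tfrac12\norm{z-z^*}^2-\tfrac18t^2\sqrt m\,\Delta(z)^2-\tfrac\rho2\nu+6t^2G^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:path} with $c\equiv f^*$. Since $f(x,y^*)\ge f^*$,
\begin{equation}\label{eq:mean}
\E\tfrac12\norm{z^+-z^*}^2\le\tfrac12\norm{z-z^*}^2-\E W+\E\Pi+4t^2G^2.
\end{equation}

Condition on the history up to the entry into a level $j<m$, and write $\E_j$ for the conditional expectation. Let $\eta_0=y_j,\eta_1,\dots,\eta_{m-1}$ be the points that the maximizing player visits if $N=m-1$. The choice of subgradients does not anticipate $N$, so $y_j'=\eta_N$ for every value of $N$. Define $\eta_m$ by one more step of size $\beta_j$. For $v'\in Y$ and $i<m$,
\[
\beta_j\bigl(f(x_j,v')-f(x_j,\eta_i)\bigr)\le\tfrac12\norm{\eta_i-v'}^2-\tfrac12\norm{\eta_{i+1}-v'}^2+\tfrac12\beta_j^2G^2.
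\]
Put $\lambda_j=m\beta_j=r_j/\sqrt m$. Averaging over $i$ gives
\begin{equation}\label{eq:climb}
\E_jf(x_j,y_j')\ge f(x_j,v')-\frac{\norm{y_j-v'}^2}{2\lambda_j}-\frac{\beta_jG^2}2.
\end{equation}

(i): Take $v'=y_j$ in \eqref{eq:climb}. Then $\E W\ge-\frac12G^2\sum_{j<m}4^{-j}r_j\beta_j\ge-\frac12t^2G^2$. Only backward steps can make a positive contribution to $\Pi$, so
\[
\E\Pi\le\sum_{j<m}4^{-j-1}\cdot2r_jG\cdot r_jG=\tfrac12mt^2G^2.
\]
Substitute both bounds into \eqref{eq:mean}.

(ii): Here $r_j^+G\le\rho/2$, so $\E\Pi\le-\frac\rho2\nu$. Let $\bar v\in Y$ satisfy $\norm{\bar v-y}\le1$ and $d:=f(x,\bar v)-f(x,y)\ge0$. Then $d\le G$. Since $t+\sum_{i<j}r_i=r_j$, both $\norm{x_j-x}$ and $\norm{y_j-y}$ are at most $r_jG\le1$. Therefore
\[
\norm{\bar v-y_j}\le2,\qquad f(x_j,\bar v)-f(x_j,y_j)\ge d-3r_jG^2.
\]
In \eqref{eq:climb}, take $v'=y_j+s(\bar v-y_j)$ with $s=\lambda_jd/4\in[0,1]$. By concavity,
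\begin{align*}
\E_jf(x_j,y_j')-f(x_j,y_j)&\ge s(d-3r_jG^2)-\frac{2s^2}{\lambda_j}-\frac{\beta_jG^2}2\\
&\ge\frac{\lambda_jd^2}8-\frac34\lambda_jr_jG^3-\frac{\beta_jG^2}2.
\end{align*}
Multiply by $4^{-j}r_j$ and sum over $j<m$. Using $4^{-j}r_j\lambda_j=t^2/\sqrt m$ and $G\sum_{j<m}r_j\le1$, we find
\[
\E W\ge\tfrac18t^2\sqrt m\,d^2-\tfrac54t^2G^2.
\]
Take the supremum over $\bar v$ and substitute into \eqref{eq:mean}.
\end{proof}

We now consider the whole schedule. Let $z_n$ be the iterate at the start of block $n$, and let $\Fi_n$ be generated by the earlier blocks. Each $\Fi_n$ is finite. Let $\nu_n$ be the quantity $\nu$ for block $n$, computed conditionally on $\Fi_n$.

\begin{lemma}\label{lem:fejer}
Almost surely, $\norm{z_n-z'}$ converges for every saddle-point $z'$, and
\[
\sum_n\gamma_n\Delta(z_n)^2<\infty,\qquad\sum_n\nu_n<\infty.
\]
\end{lemma}

\begin{proof}
Let $z^*$ and $\rho$ be as in Lemma~\ref{lem:descent}, and put $V_n=1+\frac12\norm{z_n-z^*}^2$. The constant \eqref{eq:G} for block $n$ satisfies $G_n^2\le C_2V_n$ for a deterministic $C_2$. By Lemma~\ref{lem:descent}(i),
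\[
V_n\Big/\prod_{l<n}(1+6C_2m_lt_l^2)
\]
is a nonnegative supermartingale, so it is almost surely bounded. By \eqref{eq:sizes}, almost surely $V_n\le\exp(O(\sqrt{\log n}))$, and hence $\bar r_nG_n\to0$. Thus the event
\[
A_n=\bigl\{\bar r_nG_n\le\min\{1,\rho/2\}\bigr\}\in\Fi_n
\]
occurs for all large $n$, almost surely. Lemma~\ref{lem:descent} now gives the hypothesis of Fact~\ref{fact:RS} with
\[
\kappa_n=6C_2t_n^2\bigl(\mathbf 1_{A_n}+m_n\mathbf 1_{A_n^c}\bigr),\qquad
\zeta_n=\mathbf 1_{A_n}\bigl(\tfrac18\gamma_n\Delta(z_n)^2+\tfrac\rho2\nu_n\bigr).
\]
So both series in the statement are finite and $\norm{z_n-z^*}$ converges, almost surely.

By convexity and (A2), the saddle-points with first component in $\operatorname{int}X$ are dense in the set of all saddle-points. By separability, countably many of them are already dense. Almost surely the distance to each of these converges. By the triangle inequality, so does the distance to every saddle-point.
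\end{proof}

Lemma~\ref{lem:fejer} says that the maximizing player is close to a best response most of the time. We must extend this to both players and to all times. We do so by comparison with trajectories.

Fix a saddle-point $z^*=(x^*,y^*)$ and an integer $B\ge1$. Put
\begin{gather*}
S_B=\{z\in X\times Y:\norm{z-z^*}\le B\},\qquad \Gap_B(z)=\sup_{w\in S_B}Q(z,w),\\
\Delta_B(x,y)=\sup\{f(x,v)-f(x,y):v\in Y,\ \norm{v-y^*}\le B\}.
\end{gather*}
The functions $\Gap_B$ and $\Delta_B$ are Lipschitz on bounded sets. We have $\Gap_B(z)\ge Q(z,z^*)\ge0$, and concavity gives $0\le\Delta_B\le2B\Delta$ on $S_B$.

From now on, $K$ denotes a deterministic constant that depends only on the problem, $z^*$ and $B$. It may change from line to line. By Fact~\ref{fact:flow}, a trajectory that starts in $S_B$ stays there and has speed at most $K$.

\begin{lemma}\label{lem:flow}
Let $w=(u,v)$ be a trajectory in $S_B$, let $L\ge2$, and put
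\[
\varepsilon=\frac1L+\frac1L\int_0^L\Delta_B(w(\tau))\,d\tau.
\]
Then $\Gap_B(w(\tau))\le K\varepsilon^{1/4}$ for all $\tau\ge L$.
\end{lemma}

\begin{proof}
Since $\Gap_B$ is bounded on $S_B$, we may assume that $\varepsilon\le1$. Write $\delta(\tau)=\Delta_B(w(\tau))$ and $\varphi(\tau)=f(w(\tau))-f^*$. Then $\varphi+\delta\ge f(u,y^*)-f^*\ge0$.

The first inequality of \eqref{eq:evi} with $x=x^*$ gives $\int_0^{L-1}\varphi\le B^2/2$. Hence the function
\[
\chi(s)=\varphi(s)+2\delta(s)+\int_s^{s+1}\delta
\]
has integral at most $B^2/2+3\int_0^L\delta$ over $[0,L-1]$. Choose $s$ in this interval with $\chi(s)\le K\varepsilon$. Then also $\delta(s)\le K\varepsilon$.

Let $\tau\in[s,s+1]$. By \eqref{eq:evi} with $x=u(s)$,
\begin{align*}
\tfrac12\norm{u(\tau)-u(s)}^2&\le\int_s^\tau\bigl(f(u(s),v(\sigma))-f(w(\sigma))\bigr)\,d\sigma\\
&\le\int_s^\tau\bigl(\varphi(s)+\delta(s)+\delta(\sigma)\bigr)\,d\sigma\le\chi(s)\le K\varepsilon.
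\end{align*}
Next use \eqref{eq:evi} with $y=v(s)$, and replace $u(\sigma)$ by $u(s)$ in the integrand at a cost of $K\sqrt\varepsilon$:
\[
\tfrac12\norm{v(\tau)-v(s)}^2\le\int_s^\tau\bigl(f(u(\sigma),v(\sigma))-f(u(\sigma),v(s))\bigr)\,d\sigma\le\delta(s)+K\sqrt\varepsilon.
\]
Thus $\norm{w(s+r)-w(s)}\le K\varepsilon^{1/4}$ for all $r\in[0,1]$. The curve $w(\cdot+r)$ is also a trajectory. By Fact~\ref{fact:flow}, the same bound therefore holds with $s$ replaced by any $\tau\ge s$.

For such $\tau$ and for $z\in S_B$, inequality \eqref{eq:evisum} gives
\[
\int_\tau^{\tau+1}Q(w(\sigma),z)\,d\sigma\le\tfrac12\norm{w(\tau)-z}^2-\tfrac12\norm{w(\tau+1)-z}^2\le K\varepsilon^{1/4}.
\]
The integrand differs from $Q(w(\tau),z)$ by at most $K\varepsilon^{1/4}$, which proves the claim.
\end{proof}

Put $\tau_n=\sum_{2\le l<n}t_l$, and fix $\theta\in(0,1)$. By \eqref{eq:sizes}, $\sum\gamma_n$ diverges while its sums over dyadic intervals tend to zero. We can therefore choose powers of two $n_1<n_2<\cdots$ such that
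\begin{equation}\label{eq:windows}
\theta\le\sum_{n_i\le n<n_{i+1}}\gamma_n\le2\theta\qquad\text{for every }i.
\end{equation}
Let $w_i$ be the trajectory on $[\tau_{n_i},\infty)$ with $w_i(\tau_{n_i})=z_{n_i}$. Let $\Omega_B$ be the event that $z_n\in S_B$ for all $n$.

\begin{lemma}\label{lem:tracking}
Almost surely on $\Omega_B$, for all large $i$,
\[
\max_{n_i\le n\le n_{i+2}}\norm{z_n-w_i(\tau_n)}\le K\sqrt\theta,
\]
where $K$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
Fix $i$ and put $e_n=\frac12\norm{z_n-w_i(\tau_n)}^2$, so that $e_{n_i}=0$. Let $n\ge n_i$ and suppose that $z_{n_i},\dots,z_n\in S_B$. The point $w_i(\tau_n)$ is $\Fi_n$-measurable. Apply Lemma~\ref{lem:path} to block $n$ with this reference point, with $c=f(u,\cdot)$, and with $\rho=0$. Here $G\le K$ and $f(x,v)-c(y)=Q(z_n,w_i(\tau_n))$.

We have $\norm{z_{n+1}-z_n}\le Kr_J$ and $t_n\le r_J$. Hence \eqref{eq:evisum} gives
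\begin{align*}
e_{n+1}-\tfrac12\norm{z_{n+1}-w_i(\tau_n)}^2&\le\int_{\tau_n}^{\tau_{n+1}}Q(z_{n+1},w_i(\tau))\,d\tau\\
&\le t_nQ(z_n,w_i(\tau_n))+Kt_nr_J.
\end{align*}
When we add this to Lemma~\ref{lem:path}(i), the terms containing $Q$ cancel. We obtain
\begin{equation}\label{eq:recursion}
e_{n+1}\le e_n-Z_n+\xi_n,\qquad\xi_n=-W+M+M'+\Pi+Kt_nr_J,
\end{equation}
where $Z_n$ is the variable $Z$ of block $n$. If one of $z_{n_i},\dots,z_n$ lies outside $S_B$, set $Z_n=\xi_n=0$ instead.

The bound $\norm{y_j'-y_j}\le Gr_j/\sqrt{m_n}$, together with \eqref{eq:length}, shows that
\[
|W|\le\frac{Kr_J^2}{\sqrt{m_n}},\quad
|M|+|\Pi|\le Kr_J^2,\quad
|M'|\le\frac{Kr_J}{\sqrt{m_n}},\quad
\Pi\le K\sum_{j\le J}\norm{p_j}.
\]
Therefore \eqref{eq:moments} and Lemma~\ref{lem:path}(ii) give
\begin{equation}\label{eq:xi}
\E[\xi_n\mid\Fi_n]\le K(\gamma_n+\nu_n),\qquad\E[\xi_n^2\mid\Fi_n]\le Kt_n^2.
\end{equation}

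By Doob's $L^2$ maximal inequality, the probability that some partial sum of $\xi_n-\E[\xi_n\mid\Fi_n]$ over $n_i\le n<n_{i+2}$ exceeds $\theta$ is at most
\[
K\theta^{-2}\sum_{n_i\le n<n_{i+2}}t_n^2.
\]
Moreover, $0\le D_j\le K$ and $r_j\le2n_i^{-1/4}$. So Lemma~\ref{lem:path}(iii) applies with $\mu=n_i^{1/4}/K$, and $\exp(-\mu\sum_{n_i\le l<n}Z_l)$ is a nonnegative supermartingale that starts at $1$. The probability that some partial sum of $-Z_n$ exceeds $\theta$ is thus at most $\exp(-\theta n_i^{1/4}/K)$.

Both probability bounds are summable in $i$. By the Borel--Cantelli lemma, almost surely neither event occurs for large $i$. On $\Omega_B$, summing \eqref{eq:recursion} and using \eqref{eq:windows} and \eqref{eq:xi} then gives
\[
\max_{n_i\le n\le n_{i+2}}e_n\le2\theta+4K\theta+K\sum_{n\ge n_i}\nu_n.
\]
The last sum tends to zero almost surely by Lemma~\ref{lem:fejer}.
\end{proof}

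\begin{theorem}\label{thm:main}
Let $\Hi_1$ and $\Hi_2$ be separable, and suppose that \textup{(A1)} and \textup{(A2)} hold. Run \eqref{eq:algorithm} from any point of $X\times Y$ with the schedule of Section~\ref{sec:algorithm}. Then the following hold almost surely.
\begin{enumerate}
\item The sequence $((x^k,y^k))_{k\in\N}$ converges weakly to a saddle-point of $f$. In finite dimension it converges in norm.
\item $f(x^k,y^k)\to f^*$.
\item For every integer $B\ge1$, the restricted duality gap $\Gap_B(x^k,y^k)$ tends to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Discard the null sets of Lemmas~\ref{lem:fejer} and~\ref{lem:tracking} for all integers $B\ge1$ and all rational $\theta\in(0,1)$. The sequence $(z_n)$ is then bounded, so $\Omega_B$ occurs for all large $B$. Since $\Gap_B$ increases with $B$, it is enough to treat such $B$.

(iii): Fix a rational $\theta\in(0,1)$. By Lemma~\ref{lem:fejer}, $\sum_{n\ge n_i}\gamma_n\Delta(z_n)^2\le\theta^2$ for all large $i$. By \eqref{eq:windows}, one of the dyadic intervals $I=[2^l,2^{l+1})$ that make up $[n_i,n_{i+1})$ satisfies
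\[
\sum_{n\in I}\gamma_n\Delta(z_n)^2\le\theta\sum_{n\in I}\gamma_n.
\]
On a dyadic interval, $\gamma_n/t_n$ varies by at most an absolute constant factor. The Cauchy--Schwarz inequality therefore gives
\[
\sum_{n\in I}t_n\Delta(z_n)\le K\sqrt\theta\,L,\qquad\text{where }L=\sum_{n\in I}t_n.
\]
Note that $L\to\infty$ as $i\to\infty$.

For large $i$, for $n\in I$ and for $\tau\in[\tau_n,\tau_{n+1}]$, Lemma~\ref{lem:tracking} and the bound on the speed of $w_i$ yield
\[
\Delta_B(w_i(\tau))\le\Delta_B(z_n)+K(\sqrt\theta+t_n)\le2B\Delta(z_n)+K\sqrt\theta.
\]
So Lemma~\ref{lem:flow} applies to $w_i$ on $[\tau_{2^l},\tau_{2^{l+1}}]$ with $\varepsilon\le K\sqrt\theta$. It shows that $\Gap_B(w_i(\tau))\le K\theta^{1/8}$ for all $\tau\ge\tau_{n_{i+1}}$. Using Lemma~\ref{lem:tracking} again, we get
\[
\Gap_B(z_n)\le K\theta^{1/8}\qquad\text{for }n_{i+1}\le n\le n_{i+2}\text{ and all large }i.
\]
These ranges cover all large $n$, and $K$ does not depend on $\theta$. Hence $\Gap_B(z_n)\to0$. Every iterate of block $n$ lies within $K\bar r_n$ of $z_n$, and $\bar r_n\to0$. This proves (iii) for the whole sequence.

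(i): Let $\bar z$ be a weak sequential cluster point of $(z_n)$. It lies in $X\times Y$. For each $w\in X\times Y$, the function $Q(\cdot,w)$ is weakly lower semicontinuous on $X\times Y$. So (iii) gives $Q(\bar z,w)\le0$, and $\bar z$ is a saddle-point. By Lemma~\ref{lem:fejer} and Fact~\ref{fact:opial}, $(z_n)$ converges weakly to a saddle-point. The iterates inside the blocks have the same weak limit.

(ii): Take $B$ so large that all $z^k$ lie in $S_B$. For $z=(x,y)\in S_B$, the points $(x^*,y)$ and $(x,y^*)$ also lie in $S_B$, and
\[
f(x,y)-f^*\le Q(z,(x^*,y)),\qquad f^*-f(x,y)\le Q(z,(x,y^*)).
\]
Thus $|f(z^k)-f^*|\le\Gap_B(z^k)\to0$.
\end{proof}

If both players have only boundary optima, an exact penalty restores (A2), provided that $f$ is defined slightly beyond $X$. Let $d_X$ be the distance to $X$.

\begin{corollary}\label{cor:penalty}
Let $X_1=\{x\in\Hi_1:d_X(x)\le1\}$. Suppose that $f$ is convex-concave on $X_1\times Y$, that it is $\ell$-Lipschitz in $x$ there for some $\ell>0$, and that \eqref{eq:problem} has a saddle-point. Run the method of Theorem~\ref{thm:main} on
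\[
\tilde f(x,y)=f(x,y)+2\ell\,d_X(x)\qquad\text{over }X_1\times Y,
\]
and suppose that \textup{(A1)} holds for $\tilde f$. Then, almost surely, the iterates converge weakly to a saddle-point of \eqref{eq:problem}, $d_X(x^k)\to0$, and $f(x^k,y^k)\to f^*$.
\end{corollary}

\begin{proof}
We have $\tilde f(x,y)\ge f(\Pro_Xx,y)+\ell\,d_X(x)$. So $\tilde f(\cdot,y)$ on $X_1$ and $f(\cdot,y)$ on $X$ have the same minimizers, and the two problems have the same saddle-points. Since $X\subseteq\operatorname{int}X_1$, Theorem~\ref{thm:main} applies to $\tilde f$. Its part (iii), tested at $(\Pro_Xx^k,y^k)$, gives $d_X(x^k)\to0$. The remaining claims follow from its parts (i) and (ii).
\end{proof}

\section{Counterexamples}\label{sec:counter}

We first show that the unusual features of the schedule cannot be avoided. The determinant argument is that of \cite{SA}.

\begin{proposition}\label{prop:necessary}
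Suppose that a schedule gives \eqref{eq:goal} almost surely, from every starting point, for every problem satisfying \textup{(A1)} and \textup{(A2)}. Then $\sum_k\max\{-a_kb_k,0\}=\infty$ almost surely. In particular, the step sizes cannot be nonnegative, equal for the two players, or square summable.
\end{proposition}

\begin{proof}
For $f(x,y)=\sigma xy$ on $\R^2$, iteration $k$ is a linear map with determinant $1+\sigma^2a_kb_k$. Convergence to the origin from both $(1,0)$ and $(0,1)$ forces the partial products of these determinants to tend to zero. Almost surely this holds for all $\sigma\in\{1,\frac12,\frac13,\dots\}$ simultaneously. If $S=\sum_k\max\{-a_kb_k,0\}$ were finite, we could choose such a $\sigma$ with $\sigma^2S<1$. All partial products would then be at least $1-\sigma^2S>0$.
\end{proof}

In the next two examples, $(e_n)$ is the standard basis of $\ell^2$, $Y=\R$ and $z^0=0$.

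\begin{example}[The slingshot schedule fails without smoothness]\label{ex:slingshot}
The randomized schedule of \cite{SA} consists of pairs of iterations. We allow its parameter $s_n>0$ to vary deterministically with the index $n$ of the pair. According to a fair coin, the $n$th pair uses either $(s_n,-s_n),(0,s_n)$ or $(-s_n,s_n),(s_n,0)$.

If $\sum s_n^2<\infty$, the schedule fails by Proposition~\ref{prop:necessary}. Otherwise, let $X=\ell^2$ and $f(x,y)=\sup_i\innp{x,e_i}$. This function is convex and $1$-Lipschitz, and the origin is a saddle-point. At the start of pair $n$, all coordinates of $x$ are nonpositive and coordinate $n$ is zero. So $e_n$ is a subgradient, and we select it.

In the first case, coordinate $n$ becomes $-s_n$. In the second case it becomes $s_n$, the vector $e_n$ is again a subgradient, and the coordinate returns to $0$. Thus $\norm{x}^2$ increases by $s_n^2$ with probability $\frac12$, independently for different $n$. The iterates are almost surely unbounded.
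\end{example}

\begin{example}[Interiority cannot be deleted from Theorem~\ref{thm:main}]\label{ex:boundary}
Let $X$ be the nonnegative cone of $\ell^2$, which has empty relative interior, and let $f\equiv0$. Throughout block $n$ select $g_k=-e_n$ and $h_k=0$. This is allowed, because $-e_n$ is normal to $X$ wherever coordinate $n$ vanishes. Each backward step is undone by the projection, and the last step of the block sets coordinate $n$ equal to $r_J$.

The variables $r_J^2$ of the different blocks are independent and bounded. Their means are at least $\frac34m_nt_n^2$, and $\sum_nm_nt_n^2=\infty$. Hence their sum diverges almost surely, and the iterates are unbounded.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The two convergence properties asked for in \cite{Ouyang} fail for the step sizes used there, but they hold almost surely for one fixed random schedule of signed step sizes. This is true for nonsmooth convex-concave functions on separable Hilbert spaces, with weak convergence of the iterates, provided that the subgradients grow at most linearly and the minimizing player has an optimum in the relative interior of its feasible set.

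Three questions remain open. First, we have no rate. The damping weights $\gamma_n$ accumulate only like $\log\log n$, so the theorem shows what step sizes can achieve and is not a proposal for a fast method. Second, we do not know whether a deterministic schedule can do the same. Third, when both players have only boundary optima, we obtain convergence only after adding the penalty of Corollary~\ref{cor:penalty}. Example~\ref{ex:boundary} shows that our schedule can fail without it, and we do not know whether another schedule succeeds.

\begin{thebibliography}{99}

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

\bibitem{AHU} K.~J. Arrow, L.~Hurwicz, and H.~Uzawa. \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

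\bibitem{BHS} M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44:328--348, 2005.

\bibitem{Brezis} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{Bruck74} R.~E. Bruck. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. \emph{J. Math. Anal. Appl.}, 48:114--126, 1974.

\bibitem{Bruck77} R.~E. Bruck. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. \emph{J. Math. Anal. Appl.}, 61:159--164, 1977.

\bibitem{CZ} Y.~Cai and W.~Zheng. Last-iterate convergence of anchored gradient descent. arXiv:2604.12235, 2026.

\bibitem{Korpelevich} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12:747--756, 1976.

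\bibitem{Nan} T.~Nan, G.~Iyengar, C.~Kroer, and S.~Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995, 2026.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar. Subgradient methods for saddle-point problems. \emph{J. Optim. Theory Appl.}, 142:205--228, 2009.

\bibitem{Ouyang} H.~Ouyang. Alternating subgradient methods for convex-concave saddle-point problems. arXiv:2305.15653, 2023.

\bibitem{Popov} L.~D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes}, 28:845--848, 1980.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{Rockafellar} R.~T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. In \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part 1, pages 241--250. Amer. Math. Soc., 1970.

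\bibitem{SA} H.~Shugart and J.~M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

\bibitem{SWA} H.~Shugart, S.~Wang, and J.~M. Altschuler. Negative momentum for convex-concave optimization. arXiv:2604.17145, 2026.

\bibitem{WZCL} Y.~Wu, W.~Zheng, Y.~Cai, and H.~Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, 2026.

\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

\bibitem{ZLS} T.~Zheng, J.~Li, and A.~M.-C. So. Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056, 2026.

\end{thebibliography}

\end{document}
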